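\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Long Term Memory via Arbitrary Frequencies:\\
The Expressive Power of Fourier Recurrent Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Fourier recurrent unit (FRU) records each of $d$ hidden neurons against $K$ cosines, and its expressive power is usually credited to the Fourier basis. We ask how that power depends on which cosines are used. We answer for ReLU units with fixed weights that read long sequences over $q$ letters. The class of functions that FRUs approximate depends on the frequencies and phases only through the \emph{common zeros} of the cosines. With no common zero, it is exactly the class of functions that can be estimated from a random subsequence of bounded length. Each common zero folds the time axis, and the unit erases any palindrome centered there. We also determine the worst-case error on $1$-Lipschitz targets. For binary sequences it is $(1+o(1))/(4Kd)$ for \emph{every} linearly independent family of cosines without a common zero, however sparse or clustered, even when $d=1$. For $q$ letters it has order $1/(Kd)$ if $d\ge q-1$, and no number of frequencies drives it to zero if $d\le q-2$.
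\end{abstract}

\section{Introduction}\label{sec:intro}

Many recurrent architectures remember the past by projecting it onto a fixed family of functions of time. The statistical recurrent unit uses exponentials~\cite{ops17}, the Legendre memory unit uses polynomials~\cite{vke19}, and the Fourier recurrent unit (FRU) of Zhang, Lin, Song and Dhillon~\cite{zlsd18} uses cosines. The FRU also scales each update by $1/T$, where $T$ is the sequence length. For fixed weights this keeps its gradients bounded above and below as $T\to\infty$.

The case for cosines in~\cite{zlsd18} rests on what their linear span can approximate. The span is indeed what matters for a unit without feedback. For example, if all frequencies are even integers, such a unit cannot tell whether the two halves of its input have been swapped. But an FRU feeds its summaries back into the signal being summarized, so it is not clear that the span governs the whole unit. The experiments in~\cite{zlsd18} also raise a doubt: on IMDB, a unit with only the frequency $0$ comes within $0.3$ percentage points of the best result reported there.

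We therefore ask: \emph{which choices of frequencies make an FRU expressive, and how much better is the best choice than the others?} We work in the regime of the gradient bound, with fixed weights and $T\to\infty$. Our contributions are as follows.
\begin{itemize}
\item For every choice of frequencies and phases, we determine the functions that FRUs approximate (Theorem~\ref{thm:class}). Two choices give the same class if and only if their cosines have the same common zeros in the interior of the time interval. The frequency $0$ alone gives the largest class. All the integer-frequency sines together cannot even count the occurrences of a letter.
\item We determine the worst-case error of a unit with $K$ cosines and $d$ recorded neurons (Theorem~\ref{thm:rate}). On binary sequences it is $(1+o(1))/(4Kd)$, uniformly over all independent cosines without a common zero. As $K\to\infty$, Chebyshev polynomials and exponentials give the same constant.
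\item We give a necessary and sufficient condition for universality (Corollary~\ref{cor:universal}). In particular, the least possible $d$ on $q$ letters is exactly $q-1$. Our constructions for large $d$ can be made to preserve gradient norms up to a factor $1+\epsilon$ (Theorem~\ref{thm:grad}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the long sequence limit. Section~\ref{sec:zeros} identifies the functions that can be approximated, and Section~\ref{sec:error} bounds the error. Section~\ref{sec:grad} treats gradients, and Section~\ref{sec:conclusion} concludes. Deferred proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The choice of a memory basis has mostly been studied for linear recurrences. HiPPO~\cite{gde20} derives several memories, including that of the FRU, as online projections. Orvieto et al.~\cite{odg24} prove that a linear recurrence followed by an MLP is universal at each fixed length, and find that complex eigenvalues improve conditioning. Ran-Milo et al.~\cite{rlc24} separate real from complex linear state space models, and Fran\c{c}ois, Orvieto and Bach~\cite{fob25} bound the time resolution of a linear recurrence of given size. None of these analyses covers nonlinear feedback into the memory.

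The closest universality results use iterated integrals and the Stone--Weierstrass theorem. This method goes back to Fliess~\cite{fli76} and Sussmann~\cite{sus76}, and has been applied to neural controlled differential equations~\cite{kmfl20} and selective state space models~\cite{cow24}. Fermanian et al.~\cite{fmvb21} expand residual RNNs with step $1/T$ in iterated integrals. We use the same method in Section~\ref{sec:zeros}. What is new there is the path that drives an FRU, which is the input folded at the common zeros. Hambly and Lyons~\cite{hl10} identified the information that iterated integrals discard. Our space of inputs and its relation to sampling come from the theory of word limits of H\`an, Kiwi and Pavez-Sign\'e~\cite{hkp21}.

Neural oscillators are universal when their frequencies may be chosen freely~\cite{lrm23}, and minimal widths have been studied for deep RNNs~\cite{shlk23}. Here the frequencies are prescribed, there is one recurrent layer, and we obtain the optimal error with its constant. The use of the Borsuk--Ulam theorem for such lower bounds is due to DeVore, Howard and Micchelli~\cite{dhm89}.

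The idea that feedback can make different linear systems equivalent is classical~\cite{bru70}. Maass, Joshi and Sontag~\cite{mjs07} used feedback to make fixed neural circuits universal. An FRU poses a further difficulty: its cosines depend on time, while its feedback cannot see the time. A unit with $d=1$ must use a single neuron as its clock, its input channel and its means of writing to memory. Section~\ref{sec:store} shows how this can be done at the cost of one of its $K$ coordinates.

{\bf Notation.} We write $[q]=\{1,\dots,q\}$, $e_a$ for the standard basis vectors, and $\phi(z)=\max\{z,0\}$, applied entrywise. The Euclidean norm is $|\cdot|$. A \emph{bump} is a nonnegative smooth function of time with integral $1$. We use without comment that a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

\section{Fourier Recurrent Unit on Long Sequences}\label{sec:model}

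\paragraph{The unit.}
Fix $K$ cosines $c_k(t)=\cos(2\pi f_kt+\theta_k)$ and put $c=(c_1,\dots,c_K)^\top$. We assume that they are linearly independent, since a dependent cosine records nothing new. By analyticity, the values of $c$ on any interval then span $\R^K$. Let
\[
Z=\{t\in(0,1): c(t)=0\}
\]
be the set of common zeros.

The input is a word $x=x^{(0)}\cdots x^{(T-1)}$ over $q\ge2$ letters, encoded as $e_1,\dots,e_q$. The state is a matrix $u\in\R^{K\times d}$, whose column $u_i$ records neuron $i$. Following \cite[Eqs.~(4) and (5)]{zlsd18}, the unit computes
\begin{align}\label{eq:fru}
h^{(t)}&=\phi\big(G(u^{(t-1)})+Ux^{(t-1)}\big)\in\R^d, & G(u)&=W_2\,\phi(W_1u+b_1)+b_2,\notag\\
u^{(t)}_i&=u^{(t-1)}_i+\tfrac1T\,c(t/T)\,h^{(t)}_i, & y(x)&=Yu^{(T)}\in\R,
\end{align}
where $W_1$ and $Y$ act linearly on $u$. We call $d$ the \emph{width}. The weights, the initial state and the size of the memoryless inner layer of $G$ are unrestricted, but they do not depend on $T$.

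\paragraph{Count paths.}
Let $\X$ be the set of paths $X(t)=\int_0^tp(s)\dd s$, $t\in[0,1]$, where $p$ is measurable and each $p(s)$ is a probability vector in $\R^q$. It is compact in the norm $\|X\|=\max_{a,t}|X_a(t)|$. A word $x$ gives the path $X^x$ with $p(s)=x^{(\lfloor sT\rfloor)}$, which lists the normalized letter counts of its prefixes. By rounding on blocks of about $\sqrt T$ letters, the words of length $T$ are $o(1)$-dense in $\X$. A \emph{statistic} is a continuous function $F:\X\to\R$.

\paragraph{The limit equation.}
For $X\in\X$, let $u(t)$ solve
\begin{align}\label{eq:ode}
\dot u_i=c(t)\sum_{a=1}^qp_a(t)\,\phi\big(G_i(u)+U_{ia}\big),\qquad u(0)=u^{(0)},
\end{align}
and call $\bar y(X)=Yu(1)$ the \emph{limit output}. A statistic is \emph{expressible at width $d$} if it is a uniform limit of limit outputs of units of width $d$. It is \emph{expressible} if the widths may vary.

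\begin{lemma}\label{lem:limit}
For every unit, $u(t)$ is a Lipschitz function of $X$, and $y(x)=\bar y(X^x)+O(1/T)$ uniformly in $x$. Moreover, if $G$ in \eqref{eq:ode} is any locally Lipschitz map whose trajectories are uniformly bounded, then $Yu(1)$ is expressible at width $d$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. It follows that the error of a unit on long words is
\[
\lim_{T\to\infty}\ \max_{x\text{ of length }T}|y(x)-F(X^x)|=\max_{X\in\X}|\bar y(X)-F(X)|.
\]

\paragraph{Connection with sampling.}
A real function $P$ on words is \emph{testable} if for every $\epsilon>0$ there are an integer $m$ and an estimator with the following property. For every sufficiently long $x$, the estimator is shown the letters at $m$ independent uniform positions, in their order in $x$, and it returns $P(x)\pm\epsilon$ with probability at least $2/3$. The next lemma is in essence from~\cite{hkp21}, and we include a proof in Appendix~\ref{app:prelim}.

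\begin{lemma}\label{lem:test}
$P$ is testable if and only if there is a statistic $F$ such that $P(x)-F(X^x)\to0$ uniformly as the length of $x$ grows.
\end{lemma}

Suppose that for every $\epsilon$ some unit is within $\epsilon$ of $P$ on all long words. The limit outputs of these units converge uniformly as $\epsilon\to0$, so $P$ is testable. Hence nothing is lost by taking statistics as our targets.

\section{Common Zeros}\label{sec:zeros}

In this section we determine the expressible statistics. Let $\omega:\R\to\{\pm1\}$ equal $1$ just to the right of $0$ and change sign exactly at the real zeros of $c$. Define the \emph{folded time} and the \emph{folded path} by
\[
\rho(t)=\int_0^t\omega(s)\dd s,\qquad \wt X(t)=\int_0^t\omega(s)\dd X(s).
\]
On $[0,1]$ they depend on $c$ only through $Z$, and $\rho=\sum_a\wt X_a$. We also put $\Gamma(t)=\int_0^tc(s)\dd s$.

We begin with two consequences of the fact that a cosine is odd about each of its zeros.

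\begin{lemma}\label{lem:sym}
\emph{(a)} There is a continuous map $\wt c$ with $\omega c=\wt c\circ\rho$.
\emph{(b)} For $s,t\in[0,1]$ outside a finite set, $\Gamma(s)=\Gamma(t)$ implies $\omega(s)c(s)=\omega(t)c(t)$.
\end{lemma}

\begin{proof}
The real zeros of $c$ form a closed discrete set that is symmetric about each of its points. So this set is empty, a single point, or a progression $z+L\mathbb Z$. Both $\rho$ and the continuous map $\omega c$ are invariant under reflection in any zero. These reflections move every point into one closed interval, possibly unbounded, with no zero in its interior. On that interval $\rho$ is an isometry. This proves (a).

For (b), if $f_1=0$ then $\Gamma$ is injective. Otherwise $\Gamma_1(s)=\Gamma_1(t)$ forces $s=\iota(t)$ for one of finitely many translations or reflections $\iota$. For each $\iota$, the analytic map $\Gamma\circ\iota-\Gamma$ either has finitely many zeros in $[0,1]$, which we discard, or vanishes identically. Suppose it vanishes identically.

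If $\iota$ is a reflection, differentiating shows that its center is a zero of $c$, so $\iota$ preserves $\omega c$. If $\iota$ is a translation by $r\neq0$, then $c$ has period $r$. When $c$ has no real zero we are done. Otherwise its zeros are $z+L\mathbb Z$, and
\[
c(z+r/2)=c(z-r/2)=-c(z+r/2).
\]
Thus $r\in2L\mathbb Z$, and $\omega$ also has period $r$.
\end{proof}

\subsection{Using Cascades to Integrate along the Folded Path}

A \emph{cascade} is a system \eqref{eq:ode} in which each $G_i$ is a locally Lipschitz function of the columns $u_j$ with $j<i$. Its trajectories are uniformly bounded, by induction on $i$, so Lemma~\ref{lem:limit} applies. All our cascades begin with the neuron $h_1\equiv1$, whose column is $u_1=\Gamma(t)$.

\begin{lemma}\label{lem:integrate}
Let $S(t)$ be an affine function of the state of a cascade, let $a\in[q]$, and let $\eta>0$. We can append two neurons so that a linear function of the new state is within $\eta$ of $\int_0^tS\dd\wt X_a$ for all $t$ and $X$.
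\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sym}(b), outside a finite set we can write $\omega/c_1=\alpha_*\circ\Gamma$. The function $\alpha_*$ is Borel, since its preimages of closed sets are images under $\Gamma$ of $\sigma$-compact sets. It is integrable for the image under $\Gamma$ of the measure $|c_1(t)|\dd t$. Approximating it in that $L^1$ space gives a smooth $\alpha:\R^K\to\R$ for which
\[
\int_0^1\big|\alpha(\Gamma(t))\,c_1(t)-\omega(t)\big|\dd t
\]
is as small as we like. Let $H$ bound $|\alpha(u_1)S|$ on all trajectories, and append the neurons
\[
h_\pm=\phi\big(\pm\alpha(u_1)S-H(1-x_a)\big),
\]
with columns starting at $0$. For every letter $x$ we have $h_+-h_-=\alpha(u_1)Sx_a$. So the first entries of the two new columns differ by $\int_0^t\alpha(\Gamma)c_1S\dd X_a$. Since $S$ is bounded, this is uniformly close to $\int_0^tS\dd\wt X_a$.
\end{proof}

\subsection{Common Zeros Limit Expressive Power}

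After a common zero, the unit can undo what it did before that zero.

\begin{lemma}\label{lem:palindrome}
Let $z\in Z$ and $0<r\le\min\{z,1-z\}$. If $p(z+s)=p(z-s)$ for $0\le s\le r$, then every unit has $u(z+r)=u(z-r)$.
\end{lemma}

\begin{proof}
Since $c(z+s)=-c(z-s)$, the maps $s\mapsto u(z+s)$ and $s\mapsto u(z-s)$ solve the same differential equation with the same initial value.
\end{proof}

For example, the sines $\sin(2\pi kt)$, $k=1,2,\dots$, all vanish at $1/2$. A unit built from them has the same limit output on all palindromes, including all constant words. Common zeros also occur for the family $\cos(2\pi kt)$ with $k$ odd, and for any single cosine of frequency above $1/2$.

To describe exactly what is lost, define iterated integrals, indexed by words $w$, by
\[
S_\emptyset=1,\qquad S_{wa}(t)=\int_0^tS_w\dd\wt X_a .
\]
Write $X\sim X'$ if all the numbers $S_w(1)$ agree for $X$ and $X'$. By~\cite{hl10}, this holds exactly when $\wt X$ followed by the reversal of $\wt X'$ is tree-like. In other words, the folded paths agree once their retraced parts are cancelled. Our proofs do not use this description.

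\begin{theorem}\label{thm:class}
A statistic $F$ is expressible if and only if $F(X)=F(X')$ whenever $X\sim X'$. Two families of cosines express the same statistics if and only if they have the same set $Z$. If $Z=\emptyset$, every statistic is expressible, so FRUs approximate exactly the testable functions.
\end{theorem}

\begin{proof}
Let $\cS$ be the linear span of the functions $(t,X)\mapsto S_w(t)$. Integration by parts and induction show that these are continuous on $[0,1]\times\X$ and that $\cS$ is an algebra.

Suppose $F$ respects $\sim$. By the Stone--Weierstrass theorem, $F$ is a uniform limit of members of $\cS$ evaluated at $t=1$. Each of these is expressible by repeated use of Lemma~\ref{lem:integrate}.

Conversely, the uniform closure $\overline\cS$ is closed under composition with continuous functions of several variables, and under $S\mapsto\int_0^tS\dd\wt X_a$. By Lemma~\ref{lem:sym}(a), equation \eqref{eq:ode} reads
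\[
u_i(t)=u_i^{(0)}+\sum_{a=1}^q\int_0^t\wt c(\rho)\,\phi\big(G_i(u)+U_{ia}\big)\dd\wt X_a ,
\]
and $\rho\in\cS$. So the entries of all its Picard iterates lie in $\overline\cS$. The iterates converge uniformly in $(t,X)$, because $G$ is Lipschitz. Hence every limit output respects $\sim$, and so does every expressible statistic.

The relation $\sim$ depends only on $Z$. Now let a second family have common zeros $Z'$ and sign function $\omega'$, and suppose $z\in Z\setminus Z'$. The second family expresses $\int_0^1\omega'\dd X_1$. This statistic changes when a short window centered at $z$ is switched from letter $1$ to letter $2$. By Lemma~\ref{lem:palindrome}, the first family does not express it.

Finally, if $Z=\emptyset$ then $\rho(t)=t$, so $\cS$ contains the moments $\int_0^ts^k\dd X_a(s)$. Their values at $t=1$ determine $X$, so $\sim$ is equality. Lemma~\ref{lem:test} completes the proof.
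\end{proof}

\section{Approximation Error}\label{sec:error}

Theorem~\ref{thm:class} lets the width grow. It leaves open whether good frequencies make a unit of given size more accurate. Define
\[
E(c,d)=\sup_{F\ 1\text{-Lipschitz}}\ \ \inf_{\text{units of width }d}\ \ \max_{X\in\X}|\bar y(X)-F(X)| .
\]

\begin{theorem}\label{thm:rate}
Let $n=Kd$ and $N=n-\min\{d,(2q+2)K\}$.
\begin{enumerate}
\item[\emph{(a)}] If $Z=\emptyset$ and $d\ge q-1$, then $E(c,d)\le 1/(4\lfloor N/(q-1)\rfloor+1)$.
\item[\emph{(b)}] In all cases, $E(c,d)\ge 1/(4n+4+2\lceil\log_2(n+1)\rceil)$.
\item[\emph{(c)}] If $d\le q-2$, then $E(c,d)\ge 1/(6(d+2)^2)$.
\item[\emph{(d)}] If $z\in Z$, then $E(c,d)\ge\min\{z,1-z\}$.
\end{enumerate}
In particular, if $q=2$ and $Z=\emptyset$, then uniformly over all frequencies and phases,
\[
E(c,d)=\frac{1+O(n^{-1/2})}{4Kd}.
\]
\end{theorem}

The last statement follows from (a) and (b), since $N\ge n-\sqrt{(2q+2)n}$. We prove the upper bound first.

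\subsection{Using Feedback to Store Samples}\label{sec:store}

We show that almost every coordinate of the state can be made to hold one sample of the count path, at a time of our choice.

\begin{lemma}\label{lem:samples}
Let $Z=\emptyset$ and $N\ge1$. Let $s_1,\dots,s_N\in(0,1)$, let $a_1,\dots,a_N\in[q-1]$, and let $\Phi:\R^N\to\R$ be bounded and Lipschitz. Then $\Phi(X_{a_1}(s_1),\dots,X_{a_N}(s_N))$ is expressible at width $d$ in each of the following cases:
\begin{enumerate}
\item[\emph{(i)}] $N\le K(d-2q-2)$;
\item[\emph{(ii)}] $N\le(K-1)d$ and $d\ge q-1$.
\end{enumerate}
In case \emph{(i)}, cascades suffice.
\end{lemma}

\begin{proof}[Proof of case \emph{(i)}]
By Lemma~\ref{lem:integrate}, a cascade of $1+2q$ neurons supplies all the $X_a(t)$, and hence $t=\sum_aX_a(t)$, to any accuracy. We choose this accuracy last, so we may treat these quantities as exact.

Split the samples into groups of at most $K$. Perturb the times slightly so that the vectors $c(s_j)$ in each group are independent. Give each group a neuron $h=\sum_j\chi_j(t)X_{a_j}(t)$, where $\chi_j$ is a narrow bump at $s_j$. After the bumps, its column is as close as we like to $\sum_jX_{a_j}(s_j)c(s_j)$. Linear functions of this column recover the samples.

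Let $H\ge\sup|\Phi|$, and let $\chi$ be a narrow bump at a later time $s_*<1$. The last neuron is $h=\chi(t)(\Phi+H)$, with $\Phi$ applied to the recovered samples. If its column starts at $-Hc(s_*)$, it ends near $\Phi\cdot c(s_*)$, and $Y$ reads off $\Phi$.
\end{proof}

In case (ii) no neuron can be spared for a clock. Instead we drive each column along a fixed curve and compute with a small deviation $v_i$ from that curve. The position on the curve tells the time. The price is that the feedback cannot distinguish a deviation along the curve from a change of time, and this is exactly the direction in which the input enters. The next lemma states what remains possible. We defer its proof to Appendix~\ref{app:kicks}.

\begin{lemma}\label{lem:kicks}
Let $Z=\emptyset$. There is a smooth curve $\psi:[0,1]\to\R^K$, nonzero on $(0,1)$ and spanning $\R^K$ on every interval, with the following property. A \emph{kick} at time $s\in(0,1)$ is a jump
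\[
v_i\ \mapsto\ v_i+\psi(s)\,\kappa_i(v)\qquad(i\in[d]),
\]
where $\kappa$ is Lipschitz and is unchanged when a multiple of $\psi(s)$ is added to any column of $v$. Let $U\in\R^{d\times q}$, and let $v\in\R^{K\times d}$ start at $0$ and follow $\dot v_i=\psi(t)(Up(t))_i$, with finitely many fixed kicks at distinct times. Then every linear function of $v(1)$ is expressible at width $d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:samples}, case \emph{(ii)}]
Here $K\ge2$. Take $(Up)_i=p_i$ for $i\le q-1$, and $(Up)_i=0$ otherwise. We maintain a nonzero, piecewise constant vector $\mu(t)\in\R^K$, and put
\[
z_i=\mu\cdot v_i,\qquad w=\mu\cdot\psi .
\]
Between kicks, $\dot z_a=wp_a$ for $a\le q-1$. We will keep $w$ close to $1$ almost all the time, so that $z_a$ counts the letter $a$. To read a count we briefly bring $w$ to $0$, which makes $z_a$ visible to a kick. The schedule of kicks will not depend on the input.

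\emph{Changing $\mu$.} Suppose $w(r)\ne0$ and $\mu'\cdot\psi(r)=w(r)$. At time $r$, apply to every column the map
\begin{align}\label{eq:shear}
A\xi=\xi+\psi(r)\,\frac{(\mu-\mu')\cdot\xi}{w(r)},
\end{align}
and replace $\mu$ by $\mu'$. Since $(\mu-\mu')\cdot\psi(r)=0$, this is a kick and $A$ is invertible. Also $\mu'\cdot A\xi=\mu\cdot\xi$. So no $z_i$ changes, and $A$ maps $\mu^\perp$ onto $\mu'^\perp$.

Call $r$ \emph{regular} if $w(r)\ne0$ and $\psi(r),\dot\psi(r)$ are independent. For a fixed $\mu\ne0$, both conditions hold on open dense subsets of $(0,1)$, because $\psi$ spans $\R^K$ on every interval.

\begin{claim}\label{cla:steer}
Let $r$ be regular, let $|w(r)|<2$, and let $\beta\in\{0,1\}$. For every $s>r$ close enough to $r$, one change of $\mu$ at time $r$ achieves $w(s)=\beta$, with $|w|<2$ on $[r,s]$.
\end{claim}

\begin{proof}
Choose $\nu$ with $\nu\cdot\psi(r)=0$ and $\nu\cdot\dot\psi(r)=1$, and take
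\[
\mu'=\mu+\frac{\beta-\mu\cdot\psi(s)}{\nu\cdot\psi(s)}\,\nu .
\]
For $s$ near $r$, the ratio $\nu\cdot\psi(t)/\nu\cdot\psi(s)$ increases from $0$ to $1$ on $[r,s]$. So as $s\to r$, the values of $\mu'\cdot\psi$ on $[r,s]$ are within $o(1)$ of the interval between $w(r)$ and $\beta$.
\end{proof}

We use two operations, each of which can be made arbitrarily short.

\emph{Reset.} At a regular time, use Claim~\ref{cla:steer} to reach $w(s)=1$. At time $s$, change $\mu$ to $\psi(s)/|\psi(s)|^2$.

\emph{Write letter $a$ into column $i$.} At a regular time $r$, use Claim~\ref{cla:steer} to reach $w(s)=0$. At time $s$, apply
\[
v_i\ \mapsto\ v_i+H\psi(s)\,z_a ,
\]
where $H$ is a large number. Since $\mu\cdot\psi(s)=0$, this is a kick and it changes none of $z_1,\dots,z_d$. Then reset at a regular time just after $s$.

Call $\psi(s)$ the \emph{mark} of this write, and apply every later map \eqref{eq:shear} to the marks as well. All marks then stay in the current $\mu^\perp$.

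\begin{claim}\label{cla:marks}
If each column receives at most $K-1$ writes, its marks can be kept linearly independent.
\end{claim}

\begin{proof}
The maps \eqref{eq:shear} preserve independence. Just before a write, the marks of its column span a space $V$ of dimension at most $K-2$. Whatever $s$ is chosen, the change of $\mu$ at time $r$ maps $V$ into $V+\R\psi(r)$. This is a proper subspace of $\R^K$, so we can choose $s$ arbitrarily close to $r$ with $\psi(s)$ outside it.
\end{proof}

\emph{The schedule.} Fix a small $\eta>0$ such that all $s_j$ lie in $(2\eta,1-2\eta)$. Choose $\delta>0$ so that
\[
\left|\frac{\psi(s)\cdot\psi(t)}{|\psi(s)|^2}-1\right|\le\eta
\qquad\text{for } s,t\in[\eta,1-\eta] \text{ with } |s-t|\le\delta .
\]
Start with any $\mu\neq0$ such that $|\mu\cdot\psi|\le1$ on $[0,1]$. Reset just after time $\eta$, and then at gaps of at most $\delta$ until all samples are taken. For each $j$, write the letter $a_j$ at a time within $\eta$ of $s_j$, using each column at most $K-1$ times. Make these operations disjoint, with total duration at most $\eta$.

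Up to the last write we have $\int|w-1|=O(\eta)$, with an absolute constant. Since $z_a(t)=\int_0^twp_a$, the value $\zeta_j$ of $z_{a_j}$ at its write satisfies
\[
\zeta_j=X_{a_j}(s_j)+O(\eta).
\]
The schedule, the marks $m_j$ and the values $\zeta_j$ do not depend on $H$.

\emph{The output.} Take a time $s_*<1$ just after the last reset, so that $w(s_*)\ne0$. By linearity, at that time
\[
v_i=H\sum_{j\text{ written into column }i}\zeta_jm_j+O(1),
\]
where the last term is bounded independently of $H$ and $X$. The marks of a column are independent and lie in $\mu^\perp$, while $\psi(s_*)\notin\mu^\perp$. So for each $j$ there is a vector $\lambda_j$ with $\lambda_j\cdot m_j=1$ that is orthogonal to $\psi(s_*)$ and to the other marks of its column $i$. Then
\[
\hat\zeta_j:=\lambda_j\cdot v_i/H=\zeta_j+O(1/H),
\]
and $v_1\mapsto v_1+H\psi(s_*)\Phi(\hat\zeta)$ is a kick at time $s_*$. After applying it,
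\[
\frac{\mu\cdot v_1(1)}{Hw(s_*)}=\Phi(\zeta)+O(1/H).
\]
The left side is expressible at width $d$ by Lemma~\ref{lem:kicks}. Let $H\to\infty$, and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\emph{(a)}]
Note that $N=\max\{(K-1)d,\,K(d-2q-2)\}$. Let $m=\lfloor N/(q-1)\rfloor$ and $L=4/(4m+1)$. If $m=0$, a constant output has error at most $1$, so assume $m\ge1$.

Define $\hat X\in\X$ by interpolating $X$ linearly between the times $0,L,\dots,mL$, and using letter $1$ on the remaining interval, which has length $L/4$. A function with slope in $[0,1]$ stays within $L/4$ of its chord over an interval of length $L$. Hence $\|X-\hat X\|\le L/4$, and $|F(X)-F(\hat X)|\le1/(4m+1)$ for every $1$-Lipschitz $F$.

Now $F(\hat X)$ is a Lipschitz function of the $m(q-1)\le N$ samples $X_a(jL)$, with $a\in[q-1]$ and $j\in[m]$. By Lemma~\ref{lem:samples} it is expressible at width $d$.
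\end{proof}

\subsection{Small or Narrow Units Have Limited Expressive Power}

Each lower bound exhibits two inputs that have the same limit output and different target values. The error is at least half of that difference.

\begin{proof}[Proof of Theorem~\ref{thm:rate}\emph{(b)}]
We use only the letters $1$ and $2$. Let $\ell=\lceil\log_2(n+1)\rceil$ and $L=1/(n+1+\ell/2)$. For $\xi\in[-1,1]^{n+1}$ and $j\in[n+1]$, define $X^{\xi,j}$ as follows. Its prefix has $n+1$ blocks of length $L$. In block $k$, we set $p_1=(1+\xi_k)/2$ on the first half and $p_1=(1-\xi_k)/2$ on the second half. Its suffix spells $j-1$ in binary, using $\ell$ constant blocks of length $L/2$. Put
\[
F(X^{\xi,j})=\xi_jL/4 .
\]

This function is $1$-Lipschitz. For two paths with the same $j$, the difference in $F$ equals the difference in $X_1$ at the midpoint of block $j$. Two paths with different $j$ are at distance at least $L/2$, because all prefixes end at the same point. Extend $F$ to $\X$.

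Fix a unit. Its state at the end of the prefix is a continuous function of $\xi$ with values in $\R^n$. By the Borsuk--Ulam theorem, some $\xi$ on the boundary of the cube gives the same state as $-\xi$. Choose $j$ with $|\xi_j|=1$. Then $X^{\xi,j}$ and $X^{-\xi,j}$ have the same limit output, and their target values differ by $L/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\emph{(c)}]
The target compares the letter counts of the two halves of the input:
\[
F(X)=\tfrac23\,X(\tfrac12)\cdot\big(X(1)-X(\tfrac12)\big).
\]
Both vectors are nonnegative with sum $1/2$, so the Lipschitz constant of $F$ is at most $\frac23(\frac12+1)=1$.

We use only $k=d+2$ letters. Fix a unit, and let $u(t)$ be its trajectory on the uniform input $p=\mathbf 1/k$. For each $t\le1/2$, the $d+1$ linear equations
\[
\sum_{a=1}^k\xi_a=0,\qquad \sum_{a=1}^k\xi_a\,\phi\big(G_i(u(t))+U_{ia}\big)=0\quad(i\in[d])
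\]
have a solution $\xi(t)$ with $\max_a|\xi_a(t)|=1$. Gaussian elimination gives a measurable choice. Some letter $a$ has $\int_0^{1/2}|\xi_a|\ge1/(2k)$. Changing the sign of $\xi(t)$ where needed, we may assume $\xi_a\ge0$.

Consider the two inputs that equal $(\mathbf 1\pm\xi)/k$ on $[0,\frac12]$ and $e_a$ afterwards. On the first half, $u(t)$ solves \eqref{eq:ode} for both, so their limit outputs agree. Their values of $X_a(\frac12)$ differ by at least $1/k^2$, so their target values differ by at least $1/(3k^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}\emph{(d)}]
Take $F(X)=X_1(1)$ and $r=\min\{z,1-z\}$. Switching the window $[z-r,z+r]$ from letter $1$ to letter $2$ changes $F$ by $2r$. By Lemma~\ref{lem:palindrome}, it does not change the limit output.
\end{proof}

These three obstructions are the only ones.

\begin{corollary}\label{cor:universal}
Let $\Lambda$ be a nonempty, linearly independent set of cosines, and let $D\in\{1,2,\dots,\infty\}$. The units of finite width at most $D$ that use finitely many members of $\Lambda$ approximate every statistic if and only if all of the following hold:
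\begin{enumerate}
\item the members of $\Lambda$ have no common zero in $(0,1)$;
\item $D\ge q-1$;
\item $\Lambda$ is infinite or $D=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The targets in parts (d), (c) and (b) of Theorem~\ref{thm:rate} give necessity. The first two do not depend on the unit, and the third works for all units with at most $n$ state coordinates. For sufficiency, each cosine has finitely many zeros in $(0,1)$, so some finite subset of $\Lambda$ already has no common zero. Apply part (a) with $Kd\to\infty$, and use that Lipschitz statistics are dense.
\end{proof}

\begin{remark}\label{rem:bases}
\emph{The authors of \cite{zlsd18} ask how other bases, such as Chebyshev polynomials, would behave in place of the cosines. Lemma~\ref{lem:samples}(ii) and Theorem~\ref{thm:rate}(b) use only that $c_1,\dots,c_K$ are analytic near $[0,1]$, independent, and without a common zero in $(0,1)$. So for $q=2$ and $K\to\infty$, every such basis has error $(1+o(1))/(4Kd)$. This includes Chebyshev polynomials and the exponentials $\alpha_k^t$. Theorem~4.4 of \cite{zlsd18} asserts that exponential sums of arbitrary length stay far from a certain polynomial. That cannot hold as stated, because the functions $\alpha^{kt}$, $k\ge1$, span a dense subspace of $C[0,T]$.}
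\end{remark}

\section{Vanishing and Exploding Gradients}\label{sec:grad}

Every unit above has gradient bounds that do not depend on $T$, but the constants may be poor. For cascades this can be repaired. We implement a cascade by approximating each $G_i$ with its own inner neurons, which read only the columns $u_j$ with $j<i$.

\begin{theorem}\label{thm:grad}
Let $\epsilon>0$. A unit of this form can be rescaled, without changing its output on any word, so that for every loss $\mathcal L(u^{(T)})$ and all $T_0\le T$, backpropagation gives
\[
e^{-\epsilon}\left|\frac{\partial\mathcal L}{\partial u^{(T)}}\right|
\le\left|\frac{\partial\mathcal L}{\partial u^{(T_0)}}\right|
\le e^{\epsilon}\left|\frac{\partial\mathcal L}{\partial u^{(T)}}\right| .
\]
\end{theorem}

\begin{proof}
For $\lambda>0$, multiply $u_i$, $h_i$ and the inner neurons of $G_i$ by $\lambda^i$. Since $\phi$ is positively homogeneous, this is achieved by rescaling the parameters. The matrix $W_2$ is unchanged, and each nonzero entry of $W_1$ is multiplied by $\lambda^{i-j}$ for some $j<i$. Hence $\sigma=\sqrt K\,\|W_1\|\|W_2\|$, with spectral norms, tends to $0$ with $\lambda$.

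The Jacobian of one step of \eqref{eq:fru} is within $\sigma/T$ of the identity. For $\sigma\le1/2$, a product of at most $T$ such matrices has all its singular values in $[e^{-2\sigma},e^{\sigma}]$, as in \cite[Theorem~5.2]{zlsd18}.
\end{proof}

So Theorem~\ref{thm:class} remains true under this gradient constraint. For $q=2$ and $Z=\emptyset$, so does the error $(1+o(1))/(4Kd)$ as $d\to\infty$. The rescaling makes $Y$ large, which the gradient bound does not restrict.

\section{Conclusion}\label{sec:conclusion}

On long sequences, the frequencies of an FRU determine what it can express only through their common zeros. If there are none and $d\ge q-1$, feedback turns almost all of the $Kd$ summaries into samples of the input's count path. On binary sequences all such choices of frequencies are then optimal to leading order.

Our results concern expressive power and say nothing about training. We do not bound the weights, the size of the inner layer, or the length at which the limit becomes accurate, and the choice of basis may well affect all three. Two questions seem especially natural. The first is which frequency sets keep a unit of width $q-1$ universal when $\|W_1\|\|W_2\|$ is bounded. The second is what changes when the frequencies grow with $T$.

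\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Write \eqref{eq:ode} as $\mathrm du=\sum_aV_a(t,u)\dd X_a$. For a unit, the fields $V_a$ are Lipschitz in $u$ and locally Lipschitz in $(t,u)$. So the trajectories are uniformly bounded and uniformly Lipschitz in $t$. For two inputs $X,X'$ with trajectories $u,u'$,
\[
u(t)-u'(t)=\sum_a\int_0^t\big(V_a(s,u)-V_a(s,u')\big)\dd X_a+\sum_a\int_0^tV_a(s,u')\dd(X_a-X'_a).
\]
Integration by parts bounds the second sum by $O(\|X-X'\|)$. Gronwall's inequality then gives $|u(t)-u'(t)|=O(\|X-X'\|)$.

For $X=X^x$, the input is constant on each interval $[(t-1)/T,t/T]$. There \eqref{eq:fru} is an Euler step for \eqref{eq:ode} with local error $O(T^{-2})$. The total error is therefore $O(1/T)$.

For the last statement, take a ball that contains the $1$-neighborhood of all trajectories. On this ball, ReLU networks with one hidden layer approximate $G$ uniformly to any accuracy $\eta$~\cite{llps93}. Gronwall's inequality, with the Lipschitz constant of $G$ on the ball, shows that the trajectories change by $O(\eta)$. In particular they stay in the ball when $\eta$ is small.
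\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The sample from a word with count path $X$ equals $a_1\cdots a_m$ with probability
\[
m!\int_{t_1<\dots<t_m}\mathrm dX_{a_1}(t_1)\cdots\mathrm dX_{a_m}(t_m).
\]
This is continuous on $\X$, by integration by parts. So two words with close count paths have sample distributions within total variation distance $1/4$.

Suppose $P$ is testable. If two such words are long enough, some sample gives a correct estimate for both, so their values of $P$ differ by at most $2\epsilon$. Hence $P(x)$ has a limit $F(X)$ whenever $X^x\to X$ and the length of $x$ tends to infinity. The same bound shows that $F$ is continuous and that $P(x)-F(X^x)\to0$ uniformly.

Conversely, the Glivenko--Cantelli theorem holds uniformly over distributions. Applied to the sampled positions of each letter, it shows that the count path of the sample converges to $X^x$ in probability as $m\to\infty$, uniformly in $x$. Since $F$ is uniformly continuous, its value on the count path of the sample is a valid estimator.
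\end{proof}

\section{Simulating Kicks}\label{app:kicks}

In this section we prove Lemma~\ref{lem:kicks}. We first find a trajectory whose distance from the origin tells the time.

\begin{claim}\label{cla:clock}
There are a smooth function $b>0$ on $[0,1]$, constant near each endpoint, and a curve $\gamma$ in $\R^K$ such that $\dot\gamma=bc$, and $\gamma\cdot\dot\gamma>0$ on $(0,1)$.
\end{claim}

\begin{proof}
Since $c$ is analytic and $Z=\emptyset$, the unit vector $\hat c=c/|c|$ extends smoothly from $(0,1)$ to $[0,1]$. Choose $\beta>\max|\hat c\,'|$, and put
\[
\gamma_0(t)=\frac{\hat c(0)}\beta+\int_0^te^{\beta s}\hat c(s)\dd s
=\frac1\beta\Big(e^{\beta t}\hat c(t)-\int_0^te^{\beta s}\hat c\,'(s)\dd s\Big).
\]
The second form shows that $\gamma_0\cdot\hat c>0$ on $[0,1]$. Choose a smooth $b>0$, constant near each endpoint, such that $b|c|$ is close to $e^{\beta t}$ in $L^1$. Then $\gamma(t)=\gamma_0(0)+\int_0^tbc$ is uniformly close to $\gamma_0$, so $\gamma\cdot\hat c>0$ as well.
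\end{proof}

Let $\delta>0$ be so small that $b$ is constant on $[0,2\delta]$ and on $[1-2\delta,1]$. For $\xi\in\R^K$, let $\tau(\xi)$ be the time in $[\delta,1-\delta]$ at which $|\gamma|$ is closest to $|\xi|$. By Claim~\ref{cla:clock}, $\tau$ is Lipschitz, and it is smooth where its value is not an endpoint. Thus $B=b\circ\tau$ is smooth, bounded and bounded away from $0$. It does not depend on $\delta$, and $B(\gamma(t))=b(t)$ on $[0,1]$. Define
\[
\dot R=c\,\nabla B(\gamma)^\top R,\qquad R(0)=I,\qquad \psi=R^{-1}c .
\]

\begin{claim}\label{cla:span}
The curve $\psi$ is nonzero on $(0,1)$ and spans $\R^K$ on every interval.
\end{claim}

\begin{proof}
The first statement holds because $Z=\emptyset$. Suppose $\mu\cdot\psi=0$ on an interval, and let $\nu^\top=\mu^\top R^{-1}$. On that interval $\nu\cdot c=0$, and so $\dot\nu=-(\nu\cdot c)\nabla B(\gamma)=0$. Thus $\nu$ is a constant vector orthogonal to $c$ there. Hence $\nu=0$ and $\mu=0$.
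\end{proof}

\begin{claim}\label{cla:feedback}
Let $Q:[0,1]\times\R^{K\times d}\to\R^d$ be bounded and locally Lipschitz, and let it vanish for $t$ near $0$ and $1$. Suppose $Q(t,v)$ is unchanged when a multiple of $\psi(t)$ is added to any column of $v$. Let $v$ solve
\begin{align}\label{eq:v}
\dot v_i=\psi(t)\big(Q_i(t,v)+(Up(t))_i\big),\qquad v(0)=0 .
\end{align}
Then every linear function of $v(1)$ is expressible at width $d$.
\end{claim}

\begin{proof}
Decrease $\delta$ so that $Q$ vanishes for $t\notin[2\delta,1-2\delta]$. For a small $\epsilon>0$, put
\[
\Delta(\xi)=\frac1\epsilon\,R(\tau(\xi))^{-1}\big(\xi-\gamma(\tau(\xi))\big),\qquad
G_i(u)=B(u_i)+\epsilon\,Q_i\big(\tau(u_1),\Delta(u_1),\dots,\Delta(u_d)\big).
\]
Use this bounded, locally Lipschitz $G$ in \eqref{eq:ode}, with input weights $\epsilon U$ and with $u_i(0)=\gamma(0)$. For small $\epsilon$, all arguments of $\phi$ are positive. Substituting $u_i=\gamma(t)+\epsilon R(t)\hat v_i$ gives
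\[
\frac{\mathrm d\hat v_i}{\mathrm dt}=\psi\left(\frac{B(u_i)-B(\gamma)-\nabla B(\gamma)\cdot(u_i-\gamma)}{\epsilon}
+Q_i\big(\tau(u_1),\Delta(u_1),\dots,\Delta(u_d)\big)+(Up)_i\right).
\]
Let $\hat v$ range over a bounded set. The first term in the bracket is then $O(\epsilon)$.

We check that the second term is $Q_i(t,\hat v)+O(\epsilon)$. For $t\in[\delta,1-\delta]$ we have $\tau(u_j)=t+O(\epsilon)$, and so
\[
\gamma(\tau(u_j))=\gamma(t)+(\tau(u_j)-t)\,b(t)c(t)+O(\epsilon^2).
\]
Hence $\Delta(u_j)=\hat v_j+\lambda_j\psi(t)+O(\epsilon)$ for some $\lambda_j=O(1)$, and the invariance of $Q$ gives the estimate. For all other $t$, both the second term and $Q_i(t,\hat v)$ vanish when $\epsilon$ is small.

So $\hat v$ satisfies \eqref{eq:v} up to $O(\epsilon)$ on bounded sets. The solutions of \eqref{eq:v} are uniformly bounded, and Gronwall's inequality gives $\hat v(1)=v(1)+O(\epsilon)$, uniformly in $X$. Finally, translate every column by $-\gamma(1)$, adjusting $G$ and the initial state. Then $\hat v(1)$ is a linear function of the final state, and Lemma~\ref{lem:limit} applies.
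\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kicks}]
The kicked trajectories are uniformly bounded. So we may clip the values of each $\kappa$ and assume it is bounded, which preserves its invariance. Let $\Pi_t$ project every column orthogonally onto $\psi(t)^\perp$. For a kick at time $s$, take a bump $\chi$ supported in $[s,s+\eta]$, and form
\[
\chi(t)\,\kappa(\Pi_tv).
\]
Let $Q$ be the sum of these terms over all kicks. For small $\eta$ their supports are disjoint, and $Q$ satisfies the hypotheses of Claim~\ref{cla:feedback}. The solutions of \eqref{eq:v} are bounded independently of $\eta$.

On $[s,s+\eta]$ we have $\psi(t)=\psi(s)+O(\eta)$ and $\Pi_t=\Pi_s+O(\eta)$. Each column therefore moves by a bounded multiple of $\psi(s)$, up to $O(\eta)$, and so $\Pi_tv(t)=\Pi_sv(s)+O(\eta)$. Since $\kappa\circ\Pi_s=\kappa$ and $\int\chi=1$, we get
\[
v_i(s+\eta)=v_i(s)+\psi(s)\,\kappa_i(v(s))+O(\eta).
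\]
There are finitely many kicks, and each is a Lipschitz map. So the final state of \eqref{eq:v} is within $O(\eta)$ of the final state of the kicked system, uniformly in $X$. Claims~\ref{cla:span} and~\ref{cla:feedback} complete the proof.
\end{proof}

\end{document}
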